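\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gain}{\operatorname{Gain}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{The Worst-Case Gain from Personalized Privacy Budgets\\ in Every Dimension}
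\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users ask for different privacy budgets, a learner can either tailor the mechanism to each of them, or drop the most demanding users and give the others one common budget. For scalar means under pure differential privacy, Cyffers and Ziani showed that the second option loses a factor $\Theta(L^2)$ in mean-squared error against the best affine estimator, in the worst case. Here $L=\min\{m,1+\ln n\}$, for $n$ users and $m$ privacy levels. We determine the worst-case loss over all bounded domains in $\R^d$ and against all estimators. It is $\Theta(L^2+L^2d/\ln(2L))$ under pure differential privacy and $\Theta(L^2+L\sqrt d)$ under concentrated differential privacy. The upper bounds hold for every sample size and every choice of budgets. They are tight whenever $m\ge2$ and $n$ exceeds a fixed power of $d$.
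\end{abstract}

\section{Introduction}

Differential privacy (DP) limits the influence of each record on a released statistic through a budget $\eps$~\cite{DMNS}. People do not agree on how small this budget should be, and heterogeneous DP lets each user choose their own~\cite{GR,JYC,AGK}. Mechanisms that exploit these differences are harder to design and to audit than mechanisms with one budget, so it is useful to know how much accuracy they can buy.

Cyffers and Ziani~\cite{CZ} measured this against a thresholding baseline, which keeps the users whose budget reaches some level and protects all of them at that level. Their main result concerns the mean of a distribution on an interval, under pure DP. With $n$ users and $m$ distinct budgets, the risk of thresholding is at most $\min\{m^2,(1+\log_2n)^2\}$ times that of the best affine estimator, and this order is attained. They ask whether concentrated privacy (zCDP) weakens the dependence on $m$, and they conjecture that the gains stay modest for other learning tasks.

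Their argument compares two explicit formulas. No such formulas are available for a vector mean, where the best error depends on the geometry of the domain and the best estimator may be biased and nonlinear. We show that the worst-case gain can still be determined up to universal constants.

\paragraph{Summary of contributions} Write $L=\min\{m,1+\ln n\}$.
\begin{itemize}
\item \textbf{Two privacy levels (Section~\ref{sec:two}).} The worst-case gain in $\R^d$ is $\Theta(d)$ under pure DP and $\Theta(\sqrt d)$ under zCDP. So the conjecture of~\cite{CZ} cannot hold in a dimension-free form.
\item \textbf{The scalar case (Section~\ref{sec:scalar}).} In the setting of~\cite{CZ}, we find the exact worst-case ratio for all $m$ and $n$.
\item \textbf{Arbitrary levels and domains (Section~\ref{sec:general}).} Our main result is that the worst-case gain, over all domains in $\R^d$ and all estimators, is
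\[
\Theta\Big(L^2+\frac{L^2d}{\ln(2L)}\Big)\ \text{ under pure DP},\qquad
\Theta\big(L^2+L\sqrt d\big)\ \text{ under zCDP}.
\]
The upper bounds are unconditional. The lower bounds need $m\ge2$ and $n\ge d^{O(1)}$. In particular, the dependence on $L$ under zCDP is linear up to $L=\sqrt d$ and quadratic afterwards.
\end{itemize}

\paragraph{Related Work}
The closest work is~\cite{CZ}, from which we take the question, the geometric budget profile, and the harmonic-sum choice of a threshold. Affine estimators for scalar means are studied in~\cite{FMMO,CEGPZ,CMC}. Chaudhuri, Miagkov and Courtade~\cite{CMC} prove that the better of the affine and the constant estimator is minimax up to a constant for all budgets. Together with~\cite{CZ}, this gives our pure DP upper bound for $d=1$. Dong and Ge~\cite{DG} treat Gaussian means.

Public data is known to give large savings in several private tasks~\cite{ABM,BCMNUW,BKS}. For means on the Euclidean ball under approximate DP, however, it is nearly optimal either to ignore the private data or to treat all data as private~\cite{LLHR,UMBGA}. We are not aware of an earlier tight bound on the gain over all domains, even for two levels.

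Our proofs build on the $K$-norm mechanism and the recursive splitting of Hardt and Talwar~\cite{HT}, and on the dual description of the smallest-trace enclosing ellipsoid used by Nikolov and Tang~\cite{NT} for unbiased estimators with one budget. Lemma~\ref{lem:ellipsoid} is a fingerprinting, or van Trees, argument in the style of~\cite{BUV,CWZ,CCV}. Lemma~\ref{lem:volume} uses the private Fano method with mixtures~\cite{BD,LLHR}. Envelopes of densities, as in Lemma~\ref{lem:small}, are used to obtain pure DP in~\cite{BCSZ,Fit}. The estimator of Lemma~\ref{lem:mech} is an exponential mechanism~\cite{MT} with a score based on one-dimensional projections; see~\cite{HKM} for a related design.

\section{Preliminaries for Private Estimation of Vector Means}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $\|\cdot\|$, its unit ball in $\R^k$ is $\B^k$, and $\Pi_F$ is the orthogonal projection onto a subspace $F$. A \emph{body} is a compact convex set $K=-K$ with nonempty interior. It has volume $|K|$ and is the unit ball of a norm $\|\cdot\|_K$. We view $\Pi_FK$ as a body in $F$.

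\begin{definition}[Heterogeneous privacy]
Let $\veps\in(0,\infty]^n$. A mechanism $\M$ is \emph{$\veps$-DP} if $\Pr(\M(x)\in A)\le e^{\eps_i}\Pr(\M(x')\in A)$ for all $i$, all datasets $x,x'$ differing only in record $i$, and all measurable $A$. It is \emph{$\veps$-zCDP} if the R\'enyi divergences of the same pairs satisfy $D_\alpha(\M(x)\|\M(x'))\le\alpha\eps_i^2/2$ for all $\alpha>1$. A user with $\eps_i=\infty$ imposes no constraint and is called \emph{public}.
\end{definition}

We say \emph{$\veps$-private} in statements that apply to either notion. Every $\veps$-DP mechanism is $\veps$-zCDP. Under composition, budgets add for DP and their squares add for zCDP. If record $i$ can only change a statistic by vectors $z$ with $z^\top\Sigma^{-1}z\le\eps_i^2$, then adding $\mathcal N(0,\Sigma)$ is $\veps$-zCDP~\cite{BS}. For pure DP we use the following noises.

\begin{definition}[$K$-noise]
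A \emph{$K$-noise} is a random vector whose log-density is $1$-Lipschitz for $\|\cdot\|_K$. Let $\Phi(K)$ be the infimum of $\E\|Z\|^2$ over all $K$-noises $Z$.
\end{definition}

If record $i$ changes a statistic by at most $\eps_i/u$ in $\|\cdot\|_K$, then adding $Z/u$ is $\veps$-DP. The standard $K$-noise has density proportional to $e^{-\|z\|_K}$. In $\R^k$ its covariance is $(k+1)(k+2)\Cov(U)$, where $U$ is uniform on $K$~\cite{HT}.

\begin{claim}\label{clm:phi}
If $Z$ is a $K$-noise, then $\Pi_FZ$ is a $\Pi_FK$-noise. Moreover,
$\Phi(K)^{1/3}\le\Phi(\Pi_FK)^{1/3}+\Phi(\Pi_{F^\perp}K)^{1/3}$.
\end{claim}
\begin{proof}
For the first part, lift a shift in $F$ to a shift of the same norm and integrate over $F^\perp$. For the second, take independent noises $Z,Z'$ for the two projections. Then $Z/a+Z'/(1-a)$ is a $K$-noise for each $a\in(0,1)$. Optimize over $a$.
\end{proof}

We need two results from convex geometry.

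\begin{fact}[Slicing theorem, {\cite[Eqs.~(3) and (6)]{KL}}]\label{fact:slicing}
If $Y$ has a log-concave density supported in a body $K\subset\R^k$, then $(\det\Cov Y)^{1/k}\lesssim|K|^{2/k}$.
\end{fact}

\begin{fact}[Centroid bodies, \cite{LYZ}; see \cite{BGVV}]\label{fact:lyz}
Let $U$ be uniform on a body $K\subset\R^k$ and let $1\le q\le k$. The body $Z_q$ with support function $v\mapsto\|\ip vU\|_{L_q}$ satisfies $|Z_q|^{1/k}\gtrsim\sqrt{q/k}\,|K|^{1/k}$. Also $\|\ip vU\|_{L_{2q}}\lesssim\|\ip vU\|_{L_q}$ for all $v$, by Borell's lemma.
\end{fact}

\section{Model}

There are $n$ users, ordered so that $\eps_1\ge\dots\ge\eps_n$. The budgets are known, do not depend on the data, and take at most $m$ distinct values. Throughout, $L=\min\{m,1+\ln n\}$.

\subsection{Mean estimation on a general domain}
The domain $\X\subset\R^d$ is compact and has at least two points. The records are i.i.d.\ from an unknown distribution $P$ on $\X$ with mean $\mu_P$. The \emph{risk} of an estimator $\M$ is $\sup_P\E\|\M-\mu_P\|^2$.

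\subsection{Best personalized estimator}
Fix one of the two privacy notions. We let $\mse_\opt(\X,\veps)$ be the infimum of the risk over all $\veps$-private estimators, with no restriction on their form or bias.

\subsection{Best threshold estimator}
A \emph{threshold estimator} uses only the first $N$ records, for some $N$, and guarantees the single budget $\eps_N$ to all of them. It is therefore $\veps$-private. Let $\mse_\thr(\X,\veps)$ be the infimum of the risk over all threshold estimators. We study
\[
\gain(d,m,n)=\sup_{\X,\,\veps}\ \frac{\mse_\thr(\X,\veps)}{\mse_\opt(\X,\veps)}\ \ge 1 .
\]
Our lower bounds apply to all threshold estimators. Our upper bounds use only \emph{simple} ones, which project the average of the first $N$ records onto a fixed affine subspace and add data-independent noise.

\section{The gain with two privacy levels}\label{sec:two}

On an interval, the ratio studied in~\cite{CZ} is at most $4$ for two levels. In higher dimension the gain is unbounded.

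\begin{theorem}\label{thm:two}
For $n\ge4d^2$, we have $\gain(d,2,n)\asymp d$ under pure DP and $\gain(d,2,n)\asymp\sqrt d$ under zCDP.
\end{theorem}

The upper bound is the case $m=2$ of Theorem~\ref{thm:upper}, and the lower bound is proved in Appendix~\ref{app:simple}. The extremal domain is a thin cylinder $[-1,1]\times\alpha\B^{d-1}$, with few public users and many private ones. Privacy is cheap along the axis, so that coordinate is best estimated from the private data. The cross-section has small variance but high dimension, so it is best estimated from the public data. A threshold has to make the same choice for both.

\section{A warm-up for many levels: the exact scalar ratio}\label{sec:scalar}

For $\X=[-1/2,1/2]$ and finite budgets, the two risks compared in~\cite{CZ} are those of the thresholded Laplace mechanism and of the best affine estimator:
\[
\mse_{\mathrm{Lap}}=\min_N\Big\{\frac1{4N}+\frac2{N^2\eps_N^2}\Big\},\qquad
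\mse_{\mathrm{aff}}=\inf_{\tau>0}\frac{\sum_i\min\{\eps_i,\tau\}^2+8}{4\big(\sum_i\min\{\eps_i,\tau\}\big)^2}.
\]

\begin{theorem}\label{thm:scalar}
Let $\Gamma(m,n)$ be the maximum of $\sum_{a=1}^{r}(1-N_{a-1}/N_a)$ over $r\le m$ and integers $0=N_0<\dots<N_r=n$. Then $\sup_{\veps}\mse_{\mathrm{Lap}}/\mse_{\mathrm{aff}}=\Gamma(m,n)^2$.
\end{theorem}

The ratio is $(2-1/n)^2$ for $m=2$, is $(\sum_{i\le n}1/i)^2$ for $m=n$, and tends to $m^2$ as $n\to\infty$ with $m$ fixed. The proof, in Appendix~\ref{app:scalar}, is a short refinement of the one in~\cite{CZ}.

\section{The gain for general budgets and domains}\label{sec:general}

We have now seen two sources of gain, the dimension and the number of levels. They do not simply multiply. Define
\[
G(d,L)=\begin{cases}L^2+L^2d/\ln(2L)&\text{under pure DP},\\ L^2+L\sqrt d&\text{under zCDP}.\end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $m\ge2$. Assume $n\ge d^{232}$ under pure DP, and $n\ge d^4$ under zCDP. Then $\gain(d,m,n)\gtrsim G(d,L)$.
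\end{theorem}

\begin{proof}[Proof Sketch]
Appendix~\ref{app:lower} has the full proof. We take a public group and about $L$ private groups, such that any threshold collects only an $O(1/L)$ fraction of the total private budget $S$. An interval then gives a gain of order $L^2$. The cylinder gives $L\sqrt d$ under zCDP and $Ld$ under pure DP.

To reach $L^2d/\ln(2L)$ we build a nonlinear estimator for the cross-section. In each direction, it takes the clipped mean from the private data and the clipped-off tail from the public data. It satisfies pure DP, yet its risk is only $O(\ln(2L))$ times that of the Gaussian mechanism with total budget $S$.
\end{proof}

\paragraph{A matching upper bound} No domain, budget profile or estimator achieves a larger gain.

\begin{theorem}\label{thm:upper}
For all $d,m,n$, every domain $\X\subset\R^d$ and every $\veps$ with at most $m$ levels, some simple threshold estimator has risk $\lesssim G(d,L)\,\mse_\opt(\X,\veps)$.
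\end{theorem}

\begin{proof}[Proof Sketch]
Appendices~\ref{app:lemmas} and~\ref{app:upper} have the full proof. We do not compute $\mse_\opt$. Instead, we show that an accurate personalized estimator forces $K=\conv(\X-\X)$ to be small in three senses. First, each projection of $K$ lies in an ellipsoid of small trace. This suffices for zCDP, and gives $L^2d$ under pure DP. Second, projections of dimension at least about $\ln L$ have small volume, which saves the factor $\ln L$. Third, in dimension below about $\ln L$, the error of the personalized estimator can itself be turned into a pure DP noise at constant cost. We then choose a threshold that balances the noise against the sampling error.
\end{proof}

\section{Discussion}

Our results are statistical, and we make no claim about running time. We have not optimized the exponent $232$, and we do not determine the gain when $n$ is below the stated powers of $d$. The extremal instances use a public group for convenience only (Remark~\ref{rem:finite}). Other norms, and the sharp dependence on $\delta$ under approximate DP, remain open.

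Estimating a mean amounts to minimizing the expected loss $\|w-x\|^2$, with excess risk equal to the squared error. Any bound on the value of personalization that covers every strongly convex learning problem must therefore allow the dimension dependence of Theorem~\ref{thm:lower}.

\section{Conclusion}

For mean estimation in $\R^d$, personalized budgets reduce the risk by a factor of at most $O(L^2+L^2d/\ln(2L))$ under pure DP and $O(L^2+L\sqrt d)$ under zCDP, and both orders are attained. The scalar guarantee $O(L^2)$ thus extends to all domains precisely when $d\lesssim\ln(2L)$ in the first case and $d\lesssim L^2$ in the second, for $m\ge2$ and $n$ as in Theorem~\ref{thm:lower}.

\appendix

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

Write $\Gamma=\Gamma(m,n)$. Fix $\tau$, put $v_i=\min\{\eps_i,\tau\}$, and let $u=\max_i iv_i$ be attained at $N$. Let $N_1<\dots<N_r$ be the last indices of the levels of $v$. Then $\sum_iv_i=\sum_a(N_a-N_{a-1})v_{N_a}\le\Gamma u$. Hence
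\[
\mse_{\mathrm{Lap}}\le\frac{Nv_N^2+8}{4u^2}\le\Gamma^2\,\frac{\sum_iv_i^2+8}{4(\sum_iv_i)^2},
\]
and we take the infimum over $\tau$.

Conversely, take integers $N_a$ attaining $\Gamma$, and set $\eps_i=u/N_a$ for $N_{a-1}<i\le N_a$. Then $\mse_{\mathrm{Lap}}\ge2/u^2$ and $\mse_{\mathrm{aff}}\le1/4+2/(\Gamma u)^2$. Let $u\to0$. \qed

\section{Geometric Consequences of an Accurate Estimator}\label{app:lemmas}

For $0\le j\le n$ and $t\ge0$, define
\[
T_j=\sum_{i>j}\eps_i,\qquad \kappa(t)=\min_{0\le j\le n}\big(T_j+t\sqrt j\big).
\]
The function $\kappa$ is nondecreasing, $\kappa(t)/t$ is nonincreasing, and $0<\kappa(t)\le t\sqrt n$ for $t>0$.

\begin{lemma}\label{lem:split}
Let $t\ge1$ and $S=\kappa(t)$.
\begin{enumerate}
\item[(a)] Some $j$ satisfies $T_j\le S$ and $j\le S^2/t^2$.
\item[(b)] Some $j$ satisfies $T_j\le S$, $j\le S^2/t^2+S$, and $\eps_i\le1$ for all $i>j$.
\item[(c)] Some $N\in[n]$ satisfies $N\ge S^2/(4t^2)$ and $N\eps_N\ge S/(2L)$.
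\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take the minimizer in $\kappa(t)$. At most $S$ later users have a budget above $1$, which gives (b). For (c), let $j_0=\lfloor S^2/(4t^2)\rfloor<n$. Then $T_{j_0}\ge S-t\sqrt{j_0}\ge S/2$. Let $N$ maximize $i\eps_i$ over $i>j_0$. Each level contributes at most $N\eps_N$ to $T_{j_0}$, and user $i$ contributes at most $N\eps_N/i$. So $T_{j_0}\le LN\eps_N$.
\end{proof}

In the rest of this appendix, \emph{$K\subset\R^k$ is a body and $\M$ is an $\veps$-private estimator on the domain $K$ with risk at most $R$}. We may assume that $\M$ takes values in $K$, by moving its output to the nearest point of $K$. The hypothesis passes to every $\Pi_FK$: lift each record measurably to $K$, run $\M$, and project the output.

\subsection{An enclosing ellipsoid}

\begin{lemma}\label{lem:ellipsoid}
Under either privacy notion, there is $\Sigma\succ0$ such that $z^\top\Sigma^{-1}z\le1$ on $K$ and $\tr\Sigma\lesssim R\,(\kappa(\sqrt k)+k)^2$.
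\end{lemma}

Applying the lemma to one-dimensional projections gives
\begin{equation}\label{eq:diam}
\max_{z\in K}\|z\|^2\lesssim R\,(\kappa(1)+1)^2 .
\end{equation}

\begin{proof}
For a finitely supported distribution $\pi$ on $K$, let $V_\pi=\E_\pi zz^\top$. These matrices form a compact convex set. It suffices to prove that, for every $\pi$,
\begin{equation}\label{eq:dual}
\tr V_\pi^{1/2}\lesssim\sqrt R\,(\kappa(\sqrt k)+k).
\end{equation}
Indeed, fix a small $\eta>0$ and let $\pi$ maximize the trace of $H=(V_\pi+\eta I)^{1/2}$. Differentiating towards a point mass at $z\in K$ gives $z^\top H^{-1}z\le\tr(H^{-1}V_\pi)\le\tr H$. So $\Sigma=(\tr H)H$ works.

\emph{A hard family.} By the same differentiation, a maximizer $\pi_0$ of $\ln\det V_{\pi_0}$ satisfies $z^\top V_{\pi_0}^{-1}z\le k$ on $K$. Replace $\pi$ by $(\pi+\pi_0)/2$, which loses at most a factor $\sqrt2$ in~\eqref{eq:dual}. Then $\phi(z)=V_\pi^{-1/2}z$ satisfies $\E_\pi\phi\phi^\top=I$ and $\|\phi\|^2\le2k$.

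Draw $\theta\sim\mathcal N(0,I/k)$. Given $\theta$, generate the records independently as $x_i=\xi_iz_i$, where $z_i\sim\pi$, $\phi_i=\phi(z_i)$, and the sign $\xi_i$ has conditional mean $\frac12\sin\ip\theta{\phi_i}$. Their mean is $\mu(\theta)=\frac12\E_\pi[z\sin\ip\theta\phi]$. Since $\ip z\phi\ge0$,
\[
\E\operatorname{div}\mu(\theta)=\tfrac12\E_\pi\big[\ip z\phi\,e^{-\|\phi\|^2/(2k)}\big]\ge\tfrac1{2e}\tr V_\pi^{1/2}.
\]
The score of $(z_i,\xi_i)$ is
\[
s_i=\frac{\xi_i\cos\ip\theta{\phi_i}}{2+\xi_i\sin\ip\theta{\phi_i}}\,\phi_i .
\]
Given $\theta$, the scores are independent and centered, and $\E[s_is_i^\top\mid\theta]\preceq I$. Differentiating the likelihood gives $\operatorname{div}\E[\M\mid\theta]=\E[\ip{\M-\mu}{\sum_is_i}\mid\theta]$. Gaussian integration by parts, applied to the bias $\E[\M\mid\theta]-\mu(\theta)$, then gives
\[
\E\operatorname{div}\mu(\theta)=\E\Big\langle\M-\mu,\ \sum_is_i-k\theta\Big\rangle .
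\]

\emph{Bounding the right side.} Let $S=\kappa(\sqrt k)$, and take $j$ from Lemma~\ref{lem:split}(b) with $t=\sqrt k$. By Cauchy--Schwarz, the term $k\theta$ contributes at most $k\sqrt R$. The users $i\le j$ together contribute at most $\sqrt{Rkj}\le\sqrt R\,(2S+k)$.

For $i>j$, let $\M'$ be the output when $x_i$ is resampled given $\theta$. Conditionally on $(\theta,z_i,\xi_i)$, the $\chi^2$-divergence of $\M$ from $\M'$ is at most $e^{\eps_i^2}-1\le2\eps_i^2$, by zCDP of order $2$ and joint convexity. Given $\theta$, the output $\M'$ is independent of $s_i$. So $\ip{\M'-\mu}{s_i}$ has mean zero and second moment at most $R$. Cauchy--Schwarz now gives $\E\ip{\M-\mu}{s_i}\le\eps_i\sqrt{2R}$. These terms sum to at most $S\sqrt{2R}$, which proves~\eqref{eq:dual}.
\end{proof}

\subsection{A bound on the volume}

\begin{lemma}\label{lem:volume}
There is a universal $C_0$ such that the following holds under pure DP. If $1\le q\le k$, $0<p\le1$, and some $j$ satisfies $pT_j\le k$ and $jp^2e^{C_0q}\le k$, then $p^2q\,|K|^{2/k}\lesssim R$.
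\end{lemma}
\begin{proof}
Let $U$ have the uniform distribution $P$ on $K$, and consider the compact convex set
\[
W=\{\E[Ug(U)]:\ 0\le g\le e^{C_0q},\ \E g(U)=1\}.
\]
Fix $v\ne0$ and apply the Paley--Zygmund inequality to $|\ip vU|^q$. By Fact~\ref{fact:lyz} and symmetry, the event $\{\ip vU\ge\frac12\|\ip vU\|_{L_q}\}$ has probability at least $e^{-C_0q}$ for a suitable $C_0$. Taking $g$ to be its normalized indicator and comparing support functions gives $W\supset\frac12Z_q$.

Put $\rho=e^{-6}(|W|/|\B^k|)^{1/k}$, so that $\rho\gtrsim\sqrt q\,|K|^{1/k}$ by Fact~\ref{fact:lyz}. A maximal $\rho$-separated subset of $W$ has at least $e^{6k}$ points. For each such point $w$, with density $g_w$, let $Q_w=(1-p)P+p\,g_wP$. This distribution has mean $pw$, and $\chi^2(Q_w\|P)\le p^2e^{C_0q}$. We claim that
\[
\mathrm{KL}\big(\M(Q_w^n)\,\|\,\M(P^n)\big)\le jp^2e^{C_0q}+pT_j\le2k .
\]
To see this, reveal the first $j$ records and use the chain rule, which gives the first term. Couple each later record so that its two versions differ with probability at most $p$. If they differ on a set $I$ of users, the outputs have divergence at most $\sum_{i\in I}\eps_i$. Joint convexity gives the second term.

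By Fano's inequality, any decoder of a uniformly chosen $w$ errs with probability at least $1-(2k+\ln2)/(6k)\ge1/2$. Hence $R\ge(p\rho)^2/8$.
\end{proof}

\subsection{Additive noise in low dimension}

\begin{lemma}\label{lem:small}
There is a universal $C_1$ such that the following holds under pure DP. Suppose that $T_j\le S$, that $\eps_i\le1$ for all $i>j$, and that $\sqrt{j+1}\le Se^{-C_1k}$. Then $\Phi(K)\lesssim RS^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: an approximately private noise.} Let $v_1,\dots,v_J$ be a $\frac12$-net of $K$ for $\|\cdot\|_K$, with $J\le5^k$. Then $K\subset2\conv\{\pm v_a\}$. For $\theta\in\Theta=[-\frac1{2J},\frac1{2J}]^J$, let $Q_\theta$ draw $\pm v_a$ with probability $\frac1{2J}\pm\frac{\theta_a}2$. Its mean is the linear function $\mu(\theta)=\sum_a\theta_av_a$. Take $\theta$ uniform on $\Theta$ and let $Y=S(\M(Q_\theta^n)-\mu(\theta))$, so that $\E\|Y\|^2\le RS^2$. We claim that for $\|z\|_K\le r$ and all measurable $A$,
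\begin{equation}\label{eq:approx}
\Pr(Y+z\in A)\le e^{2r}\,\Pr(Y\in A)+r\delta,\qquad\text{where }\delta=4\cdot5^ke^{-C_1k}.
\end{equation}
Write $z/S=\mu(h)$ with $\|h\|_1\le2r/S$, and put $\theta'=\theta-h$. Then $Y+z=S(\M(Q_{\theta'+h}^n)-\mu(\theta'))$. The event $\theta'\notin\Theta$ has probability at most $J\|h\|_1$. Outside this event, we change the law of the records from $Q_{\theta'+h}$ to $Q_{\theta'}$.

Since $\chi^2(Q_{\theta'+h}\|Q_{\theta'})\le2J\|h\|_1^2$, changing the first $j$ records alters any probability by at most $\sqrt{jJ}\,\|h\|_1$, by Pinsker's inequality. The two laws are within $\|h\|_1/2$ in total variation. So changing a record $i>j$ alters any probability by a factor of at most $1+\frac12\|h\|_1(e^{\eps_i}-1)\le e^{\|h\|_1\eps_i}$. The product of these factors is at most $e^{2r}$. Integrating over $\theta'$ proves~\eqref{eq:approx}, because $(J+\sqrt{jJ})\,2r/S\le r\delta$.

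Add an independent uniform point of $K$ to $Y$. This preserves~\eqref{eq:approx} and gives $Y$ a bounded density $f$. By~\eqref{eq:diam} and $\kappa(1)\le T_j+\sqrt j$, we have $\max_K\|z\|^2\lesssim RS^2$. So $\E\|Y\|^2\lesssim RS^2$ still holds.

\emph{Step 2: good points.} For $\|v\|_K\le r$, let $A_v=\{w:f(w+v)<\frac12e^{-2r}f(w)\}$. Applying~\eqref{eq:approx} with $z=v$ and $A=A_v+v$ gives $\Pr(Y\in A_v)\le\frac12\Pr(Y\in A_v)+r\delta$. Thus $\Pr(Y\in A_v)\le2r\delta$.

Call $w$ \emph{good} if, for each $s=1,\dots,k$, the vectors $v\in2sK$ with $f(w+v)<\frac12e^{-4s}f(w)$ fill at most a fraction $2^{-k-1}$ of $2sK$. By Fubini's theorem and Markov's inequality, $Y$ fails to be good with probability at most $2^{k+3}k^2\delta$. We choose $C_1$ so that this is at most $1/2$ for all $k$.

Let $f_s(y)$ be the average of $f$ over $y+sK$. Suppose that $w$ is good and $\|y-w\|_K\le s$ for an integer $s\ge1$. If $s\le k$, then $y+sK$ is a subset of $w+2sK$ of relative volume $2^{-k}$, so $f_s(y)\ge\frac14e^{-4s}f(w)$. If $s>k$, then $y+2sK\supset w+kK$, so
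\[
f_{2s}(y)\ge\big(\tfrac k{2s}\big)^kf_k(w)\ge e^{-s}\cdot\tfrac14e^{-4k}f(w).
\]
In both cases,
\begin{equation}\label{eq:good}
f(w)\le4e^{5s}\big(f_s(y)+f_{2s}(y)\big).
\end{equation}

\emph{Step 3: an envelope.} Let $\bar f(y)=\sup_{w\text{ good}}f(w)e^{-6\|y-w\|_K}$. Its logarithm is $6$-Lipschitz for $\|\cdot\|_K$. Since $\bar f\ge f$ at good points, $\int\bar f\ge1/2$. Using~\eqref{eq:good} with $s=\max\{1,\lceil\|y-w\|_K\rceil\}$ gives
\[
\bar f\le4e^6\sum_{s\ge1}e^{-s}(f_s+f_{2s}).
\]
Each $f_s$ is the density of $Y+sU$ with $U$ uniform on $K$, and has second moment $\lesssim s^2RS^2$. So $\bar f/\int\bar f$ is a density with second moment $\lesssim RS^2$. Six times a sample from it is a $K$-noise.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $r=\min\{m-1,\lfloor c\ln n\rfloor\}$, where the constant $c>0$ is small enough that $2^{r+1}(2r)^{116}\le\sqrt n$. If $r=0$, then $n$, $d$ and $L$ are bounded and there is nothing to prove. Otherwise $r\asymp L$.

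\paragraph{The budgets} Take $u>0$ and integers $n_0,N$ with $n_0\le2N$ and $2^{r+1}N\le n$. There are $n_0$ public users and $r$ private groups. Group $a<r$ has $n_a=2^aN$ users, and group $r$ has the remaining $n_r\ge2^rN$. Each user in group $a$ has budget $u/n_a$. There are at most $m$ levels.

The private budgets sum to $S=ru$. The weights $w_i=\eps_i/S$ of the private users sum to $1$ and are at most $1/N$. A threshold estimator either uses at most $n_0$ records, or the budgets it guarantees sum to at most $2u$, since at most $2n_a$ users have budget at least $u/n_a$. In each instance below, $2^{r+1}N\le n$ follows from the choice of $r$ and the assumption on $n$.

\subsection{The interval and the cylinder}\label{app:simple}

On $[-1,1]$, the estimator $\sum_iw_ix_i+\operatorname{Lap}(2/S)$ is $\veps$-DP and has risk at most $1/N+8/S^2$. Take $n_0=0$, $u=1$ and $N=r^2$. Then $\mse_\opt\lesssim1/r^2$, while~\eqref{eq:diam} gives $\mse_\thr\gtrsim1$. So the gain is $\gtrsim r^2$ under both notions. This settles $d=1$.

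Now let $k=d-1\ge1$ and $\X=[-1,1]\times\alpha\B^k$. Put $\omega=k$ under pure DP and $\omega=\sqrt k$ under zCDP. For $u\ge k$ and $n_0\ge1$,
\begin{equation}\label{eq:thrlow}
\mse_\thr\gtrsim\min\{1/n_0,\ \alpha^2\omega^2/u^2\}.
\end{equation}
Indeed, with at most $n_0$ records we have $\kappa(1)\le\sqrt{n_0}$, and~\eqref{eq:diam} applies. With total budget at most $2u$, we project onto $\alpha\B^k$. Under zCDP we use Lemma~\ref{lem:ellipsoid}, where $\tr\Sigma\ge k\alpha^2$. Under pure DP we use Lemma~\ref{lem:volume} with $j=0$, $q=k$ and $p=k/(2u)$.

Take $u=k$, $\alpha^2=1/(r\omega)$, $N=S^2$ and $n_0=\lceil\alpha^2S^2\rceil$, noting that $\alpha^2S^2\ge1$. Then~\eqref{eq:thrlow} gives $\mse_\thr\gtrsim r\omega/S^2$. Estimate the first coordinate as above, and the others by the public average. The risk is at most $9/S^2+\alpha^2/n_0\le10/S^2$. So the gain is $\gtrsim r\omega$.

This proves Theorem~\ref{thm:lower} under zCDP. With $r=1$, the construction needs only $n\ge4k^2$, which proves the lower bounds of Theorem~\ref{thm:two}.

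\subsection{A pure DP estimator with nearly Gaussian error}

\begin{lemma}\label{lem:mech}
Suppose that there are $2\nu$ public users, and private users whose budgets sum to $S$ and satisfy $w_i=\eps_i/S\le\nu^{-2}$. Let $\lambda\ge2$ be such that $S^2\le\lambda^2k\nu$ and $\nu\ge k^2\lambda^{56}$. There is an $\veps$-DP estimator $y$ such that, for every $P$ on $\B^k$,
\[
\E\|y-\mu_P\|^2\lesssim\beta^4\,\frac{k\ln\lambda}{S^2},\qquad\text{where }\beta=1+k\,\|\E_Pxx^\top\|_{\mathrm{op}}.
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu_P$. The hypotheses give $\nu\ge\lambda^6S$. If $k\le\ln\lambda$, release $\sum_iw_ix_i+2Z/S$, where $Z$ is the standard $\B^k$-noise. Its error is $\lesssim\nu^{-2}+k^2/S^2$, which suffices. So assume $k>\ln\lambda$.

\emph{Step 1: the estimator.} For a large universal constant $C$, set
\[
\rho=C\sqrt k,\qquad B=C\sqrt{\ln\lambda},\qquad\sigma=8B/S,\qquad\Lambda=\lambda^6 .
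\]
Note that $1/(k\nu)\le\lambda^2\sigma^2$. Let $c_\theta(x)$ be $\ip\theta x$ clipped to $[-B,B]$, and let $\psi_\theta(x)=\ip\theta x-c_\theta(x)$. Let $P_1,P_2$ be the empirical measures of the two halves of the public data, and let $P_w=\sum_iw_i\delta_{x_i}$ over the private data. We write $Qf$ for $\int f\,dQ$. Define
\[
H=\{\theta\in\rho\B^k:\ P_1\psi_\theta^2\le\lambda^{-28}\},\qquad
\hat m(\theta)=P_wc_\theta+P_2\psi_\theta,\qquad\hat\mu=P_2x .
\]
The set $H$ is a body, because $\psi_\theta(x)^2=(|\ip\theta x|-B)_+^2$ is convex and even in $\theta$ and vanishes near $0$. Draw $y$ from $\hat\mu+\Lambda\sigma H$ with density proportional to $e^{-V(y)}$, where
\[
V(y)=\max_{\theta\in H}\Big\{\frac2\sigma\big(\ip\theta y-\hat m(\theta)\big)-2\|\theta\|^2\Big\}.
\]
The support depends only on public data. Private record $i$ changes $V$ by at most $4Bw_i/\sigma=\eps_i/2$. So the estimator is $\veps$-DP.

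Let $\gamma$ be the standard Gaussian measure. For $\theta\sim\gamma$, we have $\Pr(\|\theta\|>\rho)\le e^{-(C-1)^2k/2}$, and $\E\psi_\theta(x)^2\le2e^{-B^2/2}$ for each $x\in\B^k$. Since $k>\ln\lambda$, Markov's inequality shows that for large $C$ and every dataset,
\begin{equation}\label{eq:gaussH}
\gamma(H)\ge1-\Lambda^{-2}.
\end{equation}

\emph{Step 2: accuracy of $\hat m$.} Let $\mathcal E=\sup_{\theta\in H}|\hat m(\theta)-\ip\theta\mu|$. We show that
\begin{equation}\label{eq:unif}
\E\,\mathcal E\lesssim\beta k\sigma/\Lambda .
\end{equation}
We use symmetrization, contraction and Dudley's entropy bound~\cite{LT}. The error at $\theta$ is $(P_w-P)c_\theta+(P_2-P)\psi_\theta$. By symmetrization and contraction, the first term has expected supremum $\lesssim\rho(\sum_iw_i^2)^{1/2}\le\rho/\nu\lesssim k\sigma/\Lambda$.

For the second term, let $a^2=\rho^2\|P_2xx^\top\|_{\mathrm{op}}$ and $b^2=\sup_{\theta\in H}P_2\psi_\theta^2$. Bounding $P_2xx^\top-Pxx^\top$ in Frobenius norm gives $\E a^2\lesssim\beta$. As a function of $\ip\theta x\in[-\rho,\rho]$, the quantity $\psi_\theta(x)^2$ is $2\rho$-Lipschitz and vanishes at $0$. So contraction gives
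\[
\E b^2\le\lambda^{-28}+\E\sup_{\|\theta\|\le\rho}|(P_2-P_1)\psi_\theta^2|\lesssim\lambda^{-28}+\rho^2/\sqrt\nu\lesssim\lambda^{-28}.
\]
In $L_2(P_2)$, the class $\{\psi_\theta:\theta\in H\}$ contains $0$, has radius $b$, and has an $s$-net of size at most $(1+2a/s)^k\le e^{2ka/s}$. We condition on $P_1$, symmetrize, and apply Dudley's bound:
\[
\E\sup_{\theta\in H}|(P_2-P)\psi_\theta|\lesssim\sqrt{k/\nu}\ \E\sqrt{ab}\lesssim k\lambda\sigma\cdot\beta^{1/4}\lambda^{-7}.
\]
This proves~\eqref{eq:unif}.

\emph{Step 3: the support is usually well placed.} Let $\zeta=2(\hat\mu-\mu)/(\Lambda\sigma)$. For fixed $x\in\B^k$, Rosenthal's inequality gives
\[
\E\ip{\hat\mu-\mu}x^8\lesssim\big(\beta/(k\nu)\big)^4+\nu^{-7}\lesssim\big(\beta/(k\nu)\big)^4 .
\]
Also $\E\|\hat\mu-\mu\|^8\lesssim\nu^{-4}$. Hence $\E\ip\zeta x^8\lesssim\beta^4\lambda^{-40}$ and $\E\|\zeta\|^8\lesssim k^4\lambda^{-40}$. Now $\psi_\zeta(x)^2\le\ip\zeta x^8$ because $B\ge1$, and $\zeta$ is independent of $P_1$. By Markov's inequality, $\Pr(\zeta\notin H)\lesssim\beta^4\lambda^{-12}=\beta^4\Lambda^{-2}$. We always have $\|y-\mu\|\le\|\hat\mu-\mu\|+\Lambda\sigma\rho$. So, by Cauchy--Schwarz,
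\begin{equation}\label{eq:bad}
\E\big[\|y-\mu\|^2\mathbf 1_{\zeta\notin H}\big]\lesssim\frac{\beta^2}{\nu\Lambda}+\beta^4k\sigma^2\lesssim\beta^4k\sigma^2 .
\end{equation}

\emph{Step 4: the output is nearly Gaussian.} Fix a dataset with $\zeta\in H$, and let $g=(y-\mu)/\sigma$. The support $\Omega=\Lambda\zeta/2+\Lambda H$ of $g$ satisfies $H\subset\Omega\subset2\Lambda H$. Up to an additive error of $2\mathcal E/\sigma$, the value $V(y)$ equals
\[
\max_{\theta\in2H}\big\{\ip\theta g-\tfrac12\|\theta\|^2\big\}=\tfrac12\|g\|^2-\tfrac12\dist(g,2H)^2 .
\]
Let $\eta=1/(4\Lambda)$ and $\Delta(g)=\dist(g,H)$. If $g\in\Omega$ and $h$ is its nearest point in $H$, then $(1-2\eta)h+2\eta g\in2H$. Hence $\dist(g,2H)^2\le(1-2\eta)\Delta(g)^2$. The density of $g$ with respect to $\gamma$ is therefore at most
\[
e^{4\mathcal E/\sigma}\,\gamma(H)^{-1}\,e^{(1-2\eta)\Delta^2/2}.
\]
Next, following Maurey~\cite{Mau}, we have
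\[
\int e^{(1-\eta)\Delta^2/2}\,d\gamma\le\gamma(H)^{-(1-\eta)/\eta}.
\]
This is the Pr\'ekopa--Leindler inequality, with weights $\eta$ and $1-\eta$, for the functions $\varphi e^{(1-\eta)\Delta^2/2}$, $\varphi\mathbf 1_H$ and $\varphi$, where $\varphi$ is the Gaussian density. Its hypothesis follows from $\|\eta g+(1-\eta)h\|^2=\eta\|g\|^2+(1-\eta)\|h\|^2-\eta(1-\eta)\|g-h\|^2$.

The last two displays give $\E_g\,e^{\eta\Delta^2/2}\le e^{4\mathcal E/\sigma}\gamma(H)^{-1/\eta}$. By Jensen's inequality and~\eqref{eq:gaussH}, $\E_g\Delta^2\lesssim\Lambda\mathcal E/\sigma+1$. Since $\|g\|\le\rho+\Delta(g)$, averaging over the data and using~\eqref{eq:unif} gives $\E[\|y-\mu\|^2\mathbf 1_{\zeta\in H}]\lesssim\beta k\sigma^2$. Together with~\eqref{eq:bad}, this proves the lemma.
\end{proof}

\subsection{The pure DP lower bound}

We use the cylinder again, now with
\[
\nu=(2kr)^{58},\qquad n_0=3\nu,\qquad N=\nu^2,\qquad u=\sqrt{k\nu},\qquad\alpha^2=1/k .
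\]
Then $S^2=r^2k\nu\le N$, and~\eqref{eq:thrlow} gives $\mse_\thr\gtrsim1/\nu=kr^2/S^2$. With half of each budget, we estimate the first coordinate with risk $\lesssim1/S^2$. Rescale the other coordinates to lie in $\B^k$.

Use $\nu$ public records to form an empirical version $\hat V$ of $V=\E_Pxx^\top$. Its $i$-th largest eigenvalue is at most $1/i$. For each integer $0\le b\le\log_2k$, let $F_b$ be the span of the eigenvectors with $k2^{-b-1}<i\le k2^{-b}$. These subspaces decompose $\R^k$, and $k_b=\dim F_b$ lies between $k2^{-b}/4$ and $k2^{-b}$.

On $F_b$, apply Lemma~\ref{lem:mech} with the other $2\nu$ public records, a fraction $2^{-b/4}/16$ of each private budget, and $\lambda_b=2^{b+1}r$. These fractions sum to less than $1/2$. The hypotheses hold because $\lambda_b^2k_b\ge r^2k$ and $\lambda_b\le2kr$. The parameter $\beta$ of each block is at most $3+k\|\hat V-V\|_{\mathrm{Fr}}$. Its fourth moment is bounded, because $\E\|\hat V-V\|_{\mathrm{Fr}}^4\lesssim\nu^{-2}$. The risk on $\B^k$ is therefore
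\[
\lesssim\sum_b\frac{k2^{-b}\ln(2^{b+1}r)}{2^{-b/2}S^2}\lesssim\frac{k\ln(2r)}{S^2}.
\]
Multiplying by $\alpha^2$ gives $\mse_\opt\lesssim\ln(2r)/S^2$. So the gain is $\gtrsim kr^2/\ln(2r)$. With the bound $r^2$ from Appendix~\ref{app:simple}, this proves Theorem~\ref{thm:lower}. \qed

\begin{remark}\label{rem:finite}
The public users can be given a large finite budget. Before running the personalized estimator, add very small Laplace noise to each coordinate of every record, and move the result to the nearest point of $\X$. The records remain i.i.d., their mean moves arbitrarily little, and every user now has a finite privacy loss. Lowering budgets can only increase $\mse_\thr$.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Choosing the threshold and the subspace}

Translate $\X$ so that it contains $0$, and let $K=\conv(\X-\X)\supset\X$. Since $G$ increases with $d$, we may assume that $K$ spans $\R^d$.

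Take an $\veps$-private estimator $\M$ on $\X$ with risk at most $2\mse_\opt$. Given records $z_i\in K$, independently draw pairs $(x_i,x_i')\in\X^2$ with $\E[x_i-x_i'\mid z_i]=z_i$. This is possible by Carath\'eodory's theorem and measurable selection. Then $\M(x)-\M(x')$ is a $2\veps$-private estimator on $K$ with risk at most $R=8\mse_\opt$. So Appendix~\ref{app:lemmas} applies to $K$ and its projections, \emph{with all quantities there computed from the budgets $2\veps$}.

Set
\[
t^2=\begin{cases}Ld&\text{under pure DP},\\L\sqrt d&\text{under zCDP},\end{cases}\qquad S=\kappa(t),\qquad u=\frac S{4L}.
\]
In both cases $1\le t^2\lesssim G(d,L)$. If $S\le L$, the constant estimator $0$ has risk $\lesssim RL^2$ by~\eqref{eq:diam}. So assume $S>L$.

Lemma~\ref{lem:split}(c) gives $N\ge S^2/(4t^2)$ with $N\eps_N\ge u$. Let $\bar x$ be the average of the first $N$ records. One record changes $\bar x$ by at most $1/N\le\eps_N/u$ in $\|\cdot\|_K$. By~\eqref{eq:diam},
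\begin{equation}\label{eq:sampling}
\E\|\bar x-\mu_P\|^2\lesssim RS^2/N\lesssim Rt^2 .
\end{equation}

Let $k$ be the largest integer in $\{0,\dots,d\}$ with $k\le\kappa(\sqrt k)$. Choose $z_1,\dots,z_d\in K$ greedily, each as far as possible from the span of the previous ones. Let $E$ be the span of $z_1,\dots,z_k$, and let $\sigma=\max_{z\in K}\dist(z,E)$. We claim that
\begin{equation}\label{eq:width}
\sigma^2\lesssim R\,(k+1).
\end{equation}
This is trivial if $k=d$. Otherwise $\kappa(\sqrt{k+1})<k+1$. Apply Lemma~\ref{lem:ellipsoid} to the projection of $K$ onto the span of $z_1,\dots,z_{k+1}$. It gives an ellipsoid containing these points, with $\tr\Sigma\lesssim R(k+1)^2$. The first $k+1$ greedy distances are at least $\sigma$. By Hadamard's inequality and the inequality of arithmetic and geometric means,
\[
\sigma^{k+1}\le|\det(z_1,\dots,z_{k+1})|\le(\det\Sigma)^{1/2}\le\Big(\frac{\tr\Sigma}{k+1}\Big)^{(k+1)/2},
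\]
which proves~\eqref{eq:width}. Below, the steps on $E$ are omitted if $k=0$.

\subsection{Concentrated privacy}

Take $\Sigma$ from Lemma~\ref{lem:ellipsoid} for $\Pi_EK$, and release $\Pi_E\bar x+\mathcal N(0,2\Sigma/u^2)$. This uses budget at most $\eps_N/\sqrt2$. Since $k\le\kappa(\sqrt k)\le S\max\{1,\sqrt k/t\}$, the noise has second moment
\[
\lesssim R\,\kappa(\sqrt k)^2/u^2\lesssim RL^2(1+d/t^2)=R\,(L^2+L\sqrt d).
\]

\paragraph{Case 1: $k\le t^2$.} Output $0$ on $E^\perp$. By~\eqref{eq:width}, the squared bias is $\lesssim Rt^2$.

\paragraph{Case 2: $k>t^2$.} Now $k\le S\sqrt k/t$, so $k\le S^2/t^2$. Release $\Pi_{E^\perp}\bar x$ with Gaussian noise of variance $2\sigma^2/u^2$ in each coordinate. This uses budget at most $\eps_N/\sqrt2$. By~\eqref{eq:width}, the noise has second moment $\lesssim dRk/u^2\lesssim RdL^2/t^2=RL\sqrt d$.

\medskip
In both cases we have a simple threshold estimator with budget $\eps_N$. Adding~\eqref{eq:sampling} shows that its risk is $\lesssim R\,G(d,L)$.

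\subsection{Pure privacy}

Release $\Pi_E\bar x+Z/u$, where $Z$ is a $\Pi_EK$-noise with second moment at most $2\Phi(\Pi_EK)$. This is a simple threshold estimator with budget $\eps_N$. By~\eqref{eq:sampling} and~\eqref{eq:width}, its risk is $\lesssim Rt^2+Rd+L^2\Phi(\Pi_EK)/S^2$. It remains to show that
\begin{equation}\label{eq:goal}
\Phi(\Pi_EK)\lesssim RS^2\Big(1+\frac d{\ln(2L)}\Big).
\end{equation}
Since $k\le t^2$, we have $k\le\kappa(\sqrt k)\le S$. Let $\ell=\lfloor c_0\ln L\rfloor$. The constant $c_0>0$ is chosen so that $\ell\ge1$ implies $e^{C_0\ell}\le L$ and $3e^{4C_1\ell}\le L$.

If $\ell=0$, then $L$ is bounded. The standard noise of the ellipsoid in Lemma~\ref{lem:ellipsoid} is a $\Pi_EK$-noise with second moment $(k+1)\tr\Sigma\lesssim dRS^2$, which gives~\eqref{eq:goal}. So assume $\ell\ge1$, and consider a nonzero subspace $F\subset E$ of dimension $b$.

\paragraph{Small subspaces.} Suppose that $b<2\ell$. The index $j$ of Lemma~\ref{lem:split}(b) satisfies
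\[
j+1\le S^2/L+S+1\le3S^2/L\le S^2e^{-2C_1b}.
\]
So Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:base}
\Phi(\Pi_FK)\lesssim RS^2 .
\end{equation}

\paragraph{Large subspaces.} Suppose that $b\ge\ell$. Take $j$ from Lemma~\ref{lem:split}(a), $q=\ell$, and $p=b/S\le1$. Then $pT_j\le b$ and $jp^2e^{C_0\ell}\le b^2L/t^2\le b$. So Lemma~\ref{lem:volume} gives
\begin{equation}\label{eq:vol}
|\Pi_FK|^{2/b}\lesssim\frac{RS^2}{b^2\ell}.
\end{equation}

\paragraph{Halving.} Suppose that $b\ge2\ell$. We split $F$ as in~\cite{HT}. Let $U$ be uniform on $\Pi_FK$. Let $F'$ be the span of the top $b'=\lfloor b/2\rfloor\ge\ell$ eigenvectors of $\Cov U$, and let $F''$ be its orthogonal complement in $F$. The vector $\Pi_{F'}U$ is log-concave and supported in $\Pi_{F'}K$. By Fact~\ref{fact:slicing} and~\eqref{eq:vol}, each eigenvalue of $\Cov U$ on $F''$ is at most
\[
(\det\Cov\Pi_{F'}U)^{1/b'}\lesssim|\Pi_{F'}K|^{2/b'}\lesssim\frac{RS^2}{b^2\ell}.
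\]
The standard $\Pi_FK$-noise has covariance $(b+1)(b+2)\Cov U$. Projecting it onto $F''$ gives $\Phi(\Pi_{F''}K)\lesssim RS^2b/\ell$.

Start with $F=E$, and replace $F$ by $F'$ until the dimension falls below $2\ell$. By Claim~\ref{clm:phi} and~\eqref{eq:base},
\[
\Phi(\Pi_EK)^{1/3}\lesssim(RS^2)^{1/3}\Big(1+\sum_{i\ge0}\big(2^{-i}d/\ell\big)^{1/3}\Big).
\]
Since $\ell\asymp\ln(2L)$, this proves~\eqref{eq:goal} and the theorem. \qed

\end{document}
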